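# A Realization Theorem for the Limits of the Proximal Point and CQ Algorithms on Bounded Subsets of Real Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The iterates of an averaged mapping with nonempty fixed point set $Z$, started at $x$, converge weakly to a point $Rx\in Z$. What is lost in the weak limit is recorded by a vector $Wx$ in an auxiliary Hilbert space. The pair $(R,W)$ is nonexpansive, sends each $z\in Z$ to $(z,0)$ and satisfies $\langle Wx,Wy\rangle\ge0$. We prove a converse. On a bounded set of starting points, in a larger Hilbert space and after an arbitrarily small displacement of these points, every such pair is produced by the proximal point algorithm for a single convex function whose set of minimizers is $Z$. It is also produced by the CQ algorithm for one convex set and one linear equation. No displacement is needed if $Z$ is bounded and the nonexpansiveness inequalities hold with a uniform margin. In particular, every nonexpansive retraction is approximated on bounded sets by limit maps of these algorithms in a larger space. For retractions of $\mathbb R^d$ and the proximal point algorithm, that space can be finite dimensional, but its dimension cannot in general be bounded independently of the accuracy.

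**Keywords:** proximal point algorithm; split feasibility problem; split null point problem; nonexpansive retraction; weak and strong convergence; Hilbert space

**MSC:** 47H05; 47H09; 47J25; 90C25

## 1. Introduction

Let $H$ be a real Hilbert space and $f:H\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous convex function. The Convex Minimization Problem asks for a point $x^*$ with $0\in\partial f(x^*)$. Its basic solution method is the Proximal Point Algorithm (PPA) of Martinet [1],
$$x_{n+1}=\operatorname{prox}_f x_n=(I+\partial f)^{-1}x_n.\tag{1}$$
Rockafellar [2] proved weak convergence for every maximal monotone operator that has a zero, and asked whether the convergence is strong.

The Split Feasibility Problem of Censor and Elfving [3] asks for $x^*\in C$ with $Lx^*\in Q$, where $C,Q$ are closed convex sets and $L$ is a bounded linear operator. Byrne [4] treated it by the CQ algorithm
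$$x_{n+1}=P_C\big(x_n-\gamma L^*(I-P_Q)Lx_n\big),\qquad 0<\gamma<2/\|L\|^2.\tag{2}$$
López et al. [5] replaced $\gamma$ by a stepsize that is computed without knowing $\|L\|$. Byrne et al. [6] replaced the projections by resolvents, which leads to the Split Null Point Problem.

Oyewole and Mewomo [7] combined these ideas for finite families of monotone operators and an equilibrium constraint. Their iteration is
$$z_n=u_n-\gamma_nL^*(I-\Phi^B)Lu_n,\qquad x_{n+1}=\alpha_n\nabla h(z_n)+(1-\alpha_n)\Phi^Az_n.\tag{3}$$
Here $u_n$ is an equilibrium resolvent of $x_n$, the mappings $\Phi^A,\Phi^B$ are products of resolvents, $\nabla h$ is a contraction, and
$$\gamma_n=\theta_n\|(I-\Phi^B)Lu_n\|^2/\|L^*(I-\Phi^B)Lu_n\|^2,\qquad\theta_n\in(0,1).$$
The viscosity term $\alpha_n\nabla h$ has two purposes: to make the convergence strong, and to identify the limit as the solution $p$ of $p=P_\Omega\nabla h(p)$, where $\Omega$ is the solution set.

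Much less is known about the limit when no such term is present. Baillon [8], Güler [9] and Hundal [10] constructed orbits that do not converge strongly for subgradient flows, the PPA and alternating projections, respectively; see also [11] and the recent examples [12,13]. Durand-Cartagena and Lemenant [14] showed that a sufficiently smooth, strongly self-contracted curve is a gradient trajectory of a convex function. Bolte and Pauwels [15] obtained many planar counterexamples by prescribing level sets. These works do not describe how the limit can depend on the starting point. For alternating projections between manifolds, the local regularity of this dependence is studied in [16].

It was also shown recently that nonexpansive maps between Euclidean spaces can be approximated by compositions of simple nonexpansive layers [17,18]. Those layers are chosen independently. In (1) and (2), one mapping must perform every step of every orbit, and it must fix the whole solution set.

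This leaves two questions about what happens without the viscosity term.

1. Which solution do (1) and (2) select? That is, which maps from starting points to limits can occur?
2. From which starting points, and by how much, can strong convergence fail?

We answer both for bounded sets of starting points, allowing an enlargement of the space and an arbitrarily small error. The asymptotic behavior of every averaged iteration with a fixed point obeys three conditions (Lemma 4). Our main result, Theorem 1, shows that in this sense there are no others, even for (1) and for (2) with a single linear equation. Thus one convex function can reproduce the limits of any averaged splitting method for solvable monotone inclusions. Theorem 2 removes the error when the solution set is bounded and the data have a uniform margin. Theorem 3 shows that the PPA obeys further restrictions in each fixed finite dimension $n\ge4$.

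## 2. Preliminaries

All Hilbert spaces are real. We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $F(T)$ for the fixed point set of $T$, and $[x,y]$ for a line segment. The notation $K\supset H$ means that $K$ is a Hilbert space containing $H$ as a closed subspace.

A mapping is *averaged* if it equals $(1-\alpha)I+\alpha S$ with $S$ nonexpansive and $\alpha\in(0,1)$. A *retraction* onto $Z$ is a mapping with values in $Z$ that fixes $Z$ pointwise.

**Lemma 1** ([19]). *Let $f$ be proper, lower semicontinuous and convex, and let $C$ be nonempty, closed and convex.*

1. *$p=\operatorname{prox}_fx$ if and only if $x-p\in\partial f(p)$. Also, $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,w-p\rangle\le0$ for all $w\in C$. Both mappings are averaged, and $F(\operatorname{prox}_f)=\operatorname{argmin}f$.*
2. *A product of two averaged mappings is averaged. If they have common fixed points, these are exactly the fixed points of the product.*
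3. *If $T$ is averaged and $F(T)\ne\emptyset$, then $T^{n+1}x-T^nx\to0$ and $T^nx$ converges weakly to a point of $F(T)$.*
4. *$\operatorname{prox}_f=I-\nabla\hat f$, where the Moreau envelope $\hat f$ is convex, has a $1$-Lipschitz gradient and has the same minimizers as $f$.*

The next two results are needed only in Section 4.

**Lemma 2** ([20]). *For each $n$ there is a constant $C_n$ with the following property. If a bounded sequence in $\mathbb R^n$ satisfies $\|x_j-x_l\|\le\|x_i-x_l\|$ for $i\le j\le l$, then $\sum_m\|x_{m+1}-x_m\|\le C_n\operatorname{diam}\{x_m\}$.*

**Lemma 3** ([21]). *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$.*

## 3. Main Result

In this section, $Z$ is a nonempty closed convex subset of $H$ and $\gamma\in(0,2)$ is fixed. A mapping $T$ on $K$ is

- of *proximal type* if $T=\operatorname{prox}_f$ for a proper lower semicontinuous convex function $f$;
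- of *CQ type* if $T=P_C(I-\gamma L^*L)$, where $L:K\to\mathbb R$ is linear of norm one and $C$ is a closed convex set meeting $\ker L$.

Both types are averaged. By Lemma 1(4), the first is also a gradient descent step for a smooth convex function. The second is (2) with $Q=\{0\}$, and for $\gamma=1$ it is the method of alternating projections. Since $\|L^*t\|=|t|$, for $\gamma<1$ it is also an instance of (3) with $\alpha_n=0$, $\theta_n=\gamma$ and a trivial equilibrium problem.

**Definition 1.** Let $D\subset H$ and let $G$ be a Hilbert space. Mappings $R:D\cup Z\to Z$ and $W:D\cup Z\to G$ form an *admissible pair* if, for all $x,y\in D\cup Z$ and $z\in Z$,

- (A1) $\|Rx-Ry\|^2+\|Wx-Wy\|^2\le\|x-y\|^2$;
- (A2) $Rz=z$ and $Wz=0$;
- (A3) $\langle Wx,Wy\rangle\ge0$.

It is classical that the limit map is a nonexpansive retraction. The proof of (A3) below adapts an idea used for odd mappings by Baillon, Bruck and Reich [22]. Indeed, for odd mappings $W(-x)=-Wx$, so (A3) gives strong convergence.

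**Lemma 4.** *Let $T:K\to K$ be averaged with $F(T)=Z$, and let $R_Tx$ be the weak limit of $T^nx$. There is a mapping $W_T$ from $K$ into a Hilbert space such that*
$$\langle W_Tx,W_Ty\rangle=\lim_{n\to\infty}\langle T^nx-R_Tx,\;T^ny-R_Ty\rangle.\tag{4}$$
*The pair $(R_T,W_T)$ is admissible on $K$, and $T^nx$ converges strongly if and only if $W_Tx=0$.*

**Proof.** We omit the subscript $T$. The sequences $u_n=T^nx-Rx$ and $v_n=T^ny-Ry$ are weakly null and have nonincreasing norms. The quantity
$$\|T^nx-T^ny\|^2=\|Rx-Ry\|^2+\|u_n-v_n\|^2+o(1)$$
is also nonincreasing. Hence the limit in (4) exists. It is a positive semidefinite kernel, so it is the Gram kernel of a mapping $W$. Conditions (A1), (A2) and the last assertion follow.

By Lemma 1(3), for all $m,n\ge0$,
$$\|T^nx-T^{n+m}y\|^2\ge\lim_{l\to\infty}\|T^lx-T^{l+m}y\|^2=\|Rx-Ry\|^2+\|Wx-Wy\|^2.$$
As $m\to\infty$, the left side tends to $\|T^nx-Ry\|^2+\|Wy\|^2$. As $n\to\infty$, this tends to $\|Rx-Ry\|^2+\|Wx\|^2+\|Wy\|^2$. This proves (A3). □

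We say that an averaged mapping $T$ on $K\supset H$ *realizes $(R,W)$ from* $J:D\to K$ if
$$F(T)=Z,\qquad R_T(Jx)=Rx,\qquad\langle W_TJx,W_TJy\rangle=\langle Wx,Wy\rangle\quad(x,y\in D).$$
We say that mappings $Y_k:D\to K$ *tend to* $(R,W)$ if $\bigcup_kY_k(D)$ is bounded and, for all $v\in K$ and $x,y\in D$,
$$\sup_{x'\in D}|\langle Y_kx'-Rx',v\rangle|\to0,\qquad\langle Y_kx-Rx,Y_ky-Ry\rangle\to\langle Wx,Wy\rangle.$$

The converse of Lemma 4 is proved in three stages. We first construct paths along which every step approaches all later points of all the paths. We then refine the steps into metric projections. Finally, we fit one convex function to all the refined paths.

The first stage contains the main idea. Small additional coordinates cancel the nonsymmetric part of each step, which a gradient could not reproduce, while preserving the inequalities between distant times.

**Lemma 5.** *Let $D$ be nonempty and bounded, let $(R,W)$ be admissible, and let $0<\varepsilon\le1$. There are $K_1\supset H$, Lipschitz mappings $Y_k:D\to K_1$ $(k\ge0)$ tending to $(R,W)$, and positive numbers $\delta_k,d_k$ with $d_k\to0$, with the following properties. For $k\ge1$, $g_k=Y_{k-1}-Y_k$ and $x,y\in D$:*

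1. *$\|Y_{k-1}x-Y_ky\|=\|Y_{k-1}y-Y_kx\|$ and $\|g_kx\|=d_k$;*
2. *$\|Y_{k-1}x-Y_{k-1}y\|^2-\|Y_kx-Y_ky\|^2\ge\delta_k\|x-y\|^2$;*
3. *$\|Y_{k-1}x-w\|^2-\|Y_kx-w\|^2\ge\delta_k$ for all $w\in Z\cup\bigcup_{j\ge k}Y_j(D)$;*
4. *$\langle g_kx,g_ky\rangle\ge0$.*

*Moreover:*

5. *The mapping $x\mapsto Y_0x-x$ takes values in $H^\perp$, has constant norm at most $\varepsilon$, and is $\varepsilon$-Lipschitz. For all $k\ge0$, $P_HY_kx\in[x,Rx]$, and $\|Y_kx\|$ is bounded independently of $k,x,\varepsilon$.*

**Proof.** By (A1) and (A2), $R$ and $W$ are bounded on $D$.

*Step 1: large steps.* Let $E=H\oplus G\oplus G\oplus\cdots$. Put $X_0x=x$. For $m\ge1$, let $X_mx$ have component $Rx$ in $H$, component $Wx$ in the $m$th copy of $G$, and no other components. Then
$$\|X_{m+1}x-X_{m+1}y\|\le\|X_mx-X_my\|\le\|x-y\|,\tag{5}$$
$$\|X_{m+1}x-w\|\le\|X_mx-w\|\quad\text{for }w\in Z\cup\bigcup_{l>m}X_l(D).\tag{6}$$
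Inequality (5) and the case $w\in Z$ of (6) follow from (A1) and (A2). For $l>m$, condition (A3) gives
$$\|X_{m+1}x-X_ly\|^2\le\|Rx-Ry\|^2+\|Wx\|^2+\|Wy\|^2.$$
If $m\ge1$, the right side equals $\|X_mx-X_ly\|^2$. If $m=0$, it is at most $\|x-Ry\|^2+\|Wy\|^2=\|X_0x-X_ly\|^2$, by (A1) applied to $x$ and $Ry$. This proves (6).

In particular, the kernels
$$e_m(x,y)=\|X_mx-X_{m+1}y\|^2-\|X_{m+1}x-X_{m+1}y\|^2$$
are nonnegative. Explicitly, $e_m(x,y)=2\langle Wx,Wy\rangle$ for $m\ge1$, and
$$e_0(x,y)=\|x\|^2-\|Rx\|^2-\|Wx\|^2-2\langle x-Rx,Ry\rangle+2\langle Wx,Wy\rangle.$$

*Step 2: small steps.* Choose $h_0>h_1>\cdots\to0$ so that the sums $t_k=h_1+\dots+h_k$, with $t_0=0$, include all positive integers. This is possible with $h_0$ arbitrarily small, by subdividing the intervals $[m,m+1]$ one after another.

Identify $H$ with the constant $H$-valued functions in $L^2([0,1);E)$, and define
$$(B_kx)(\omega)=X_{\lfloor t_k+\omega\rfloor}x.$$
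Let $m(k)=\lfloor t_{k-1}\rfloor$. The functions $B_{k-1}x$ and $B_kx$ agree outside an interval of length $h_k$ that does not depend on $x$. On that interval they equal $X_{m(k)}x$ and $X_{m(k)+1}x$, respectively, and each $B_jy$ with $j\ge k$ takes only values $X_ly$ with $l>m(k)$. Integrating, and using (5) and (6), we obtain
$$0\le\|B_{k-1}x-B_{k-1}y\|^2-\|B_kx-B_ky\|^2\le h_k\|x-y\|^2,\tag{7}$$
$$\|B_kx-w\|\le\|B_{k-1}x-w\|\quad\text{for }w\in Z\cup\bigcup_{j\ge k}B_j(D),\tag{8}$$
$$\|B_{k-1}x-B_ky\|^2=\|B_kx-B_ky\|^2+h_ke_{m(k)}(x,y).\tag{9}$$
The last term of (9) is the one we must cancel.

*Step 3: factorization of the kernels.* The mapping
$$\xi_0x=\big(x,\;Rx,\;Wx,\;\|x\|^2-\|Rx\|^2-\|Wx\|^2,\;1\big)$$
is bounded and Lipschitz on $D$. By Step 1, $e_m(x,y)=\langle M_m\xi_0x,\xi_0y\rangle$ for bounded linear operators $M_0$ and $M_1=M_2=\cdots$. Put $a=\sup_D\|\xi_0\|\ge1$, take $c>0$ with $c^2\ge\max\{1,\|M_0\|,\|M_1\|\}$, and set
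$$\xi x=c\Big(\xi_0x,\sqrt{4a^2-\|\xi_0x\|^2}\Big),\qquad\Lambda=4a^2c^2\ge1.$$
Then $\xi$ is Lipschitz, $\|\xi x\|^2=\Lambda$, and $\langle\xi x,\xi y\rangle\ge c^2(3a^2-a^2)=\Lambda/2$. Therefore
$$\|x-y\|^2\le\|\xi x-\xi y\|^2\le\Lambda.\tag{10}$$
The operator $A_m=c^{-2}M_m\oplus0$ has norm at most one. Define two mappings into a common Hilbert space $\mathcal F$ by
$$\alpha_mx=\big(A_m\xi x,\;(I-A_m^*A_m)^{1/2}\xi x\big),\qquad\beta x=(\xi x,0).$$
Both are images of $\xi$ under linear isometries, and $\langle\alpha_mx,\beta y\rangle=e_m(x,y)$.

*Step 4: cancellation.* Let $K_1=L^2([0,1);E)\oplus\mathcal F_0\oplus\mathcal F_1\oplus\cdots$, where the $\mathcal F_k$ are copies of $\mathcal F$. Write $[v]_k$ for the vector $v$ placed in $\mathcal F_k$. Define
$$Y_kx=B_kx+\sqrt{h_k/2}\,[\beta x]_k+\sqrt{h_{k+1}/2}\,[\alpha_{m(k+1)}x]_{k+1},\qquad s_k=\frac{h_k+h_{k+1}}2.$$
Two different levels share a copy of $\mathcal F$ only if they are consecutive. Using (9), we get
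$$\|Y_kx-Y_ky\|^2=\|B_kx-B_ky\|^2+s_k\|\xi x-\xi y\|^2,\tag{11}$$
$$\|Y_{k-1}x-Y_ky\|^2=\|B_kx-B_ky\|^2+(s_{k-1}+s_k)\Lambda,\tag{12}$$
$$\|Y_kx-Y_jy\|^2\le\|B_kx-B_jy\|^2+(s_k+s_j)\Lambda\qquad(j>k).\tag{13}$$
Equality holds in (13) for $j\ge k+2$, and the case $j=k+1$ uses $e_m\ge0$. Also, $\|Y_kx-z\|^2=\|B_kx-z\|^2+s_k\Lambda$ for $z\in Z$.

Set $d_k^2=(s_{k-1}+s_k)\Lambda$ and $\delta_k=s_{k-1}-s_k>0$. Property 1 follows from (12), and property 2 from (7), (10) and (11).

For property 3, suppose first that $w\in Z$ or $w=Y_jy$ with $j>k$. By (8), (13) and its equality case, the difference in question is at least $\delta_k\Lambda$. If $w=Y_ky$, then by (10)–(12) it equals
$$(s_{k-1}+s_k)\Lambda-s_k\|\xi x-\xi y\|^2\ge s_{k-1}\Lambda\ge\delta_k.$$

For property 4, polarization gives
$$\begin{aligned}2\langle g_kx,g_ky\rangle&=\|Y_{k-1}x-Y_ky\|^2+\|Y_kx-Y_{k-1}y\|^2-\|Y_{k-1}x-Y_{k-1}y\|^2-\|Y_kx-Y_ky\|^2\\&\ge-h_k\|x-y\|^2+(s_{k-1}+s_k)\big(2\Lambda-\|\xi x-\xi y\|^2\big).\end{aligned}$$
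This is nonnegative by (10), since $s_{k-1}\ge h_k$.

We have $B_0x=x$, $P_HB_kx\in[x,Rx]$ and $\|Y_kx-B_kx\|^2=s_k\Lambda$. The Lipschitz constant of $Y_0-B_0$ is $\sqrt{s_0}$ times that of $\xi$. Thus property 5 holds when $h_0$ is small.

Finally, if $t_k\ge1$, then $\langle B_kx-Rx,B_ky-Ry\rangle=\langle Wx,Wy\rangle$, and $B_kx-Rx$ takes values in the copies of $G$ of index at least $\lfloor t_k\rfloor$. The corresponding subspaces of $L^2([0,1);E)$ decrease to $\{0\}$. Hence the $B_k$, and therefore the $Y_k$, tend to $(R,W)$. □

**Definition 2.** A *chain* for $(R,W)$ is a sequence of mappings $z_i:D\to K$, $i\ge0$, tending to $(R,W)$, such that for each $i\ge1$ the length $\|z_{i-1}x-z_ix\|$ is independent of $x$ and
$$\langle z_{i-1}x-z_ix,\;w-z_ix\rangle\le0\quad\text{for all }x\in D,\ w\in Z\cup\bigcup_{j\ge i}z_j(D).\tag{14}$$

We obtain a chain by replacing each step of Lemma 5 with a half-turn through new dimensions. The half-turn is Alexander's motion [23]. Its discretization uses the familiar fact that projections onto a fine fan of lines turn a vector with little loss of norm; see, for example, [24].

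**Lemma 6.** *Under the assumptions of Lemma 5, there is a chain $(z_i)$ for $(R,W)$ in some $K\supset H$ that has property 5 of that lemma.*

**Proof.** Let $K$ be the orthogonal sum of $K_1$ and copies $U_kK_1$, $k\ge1$, where the $U_k$ are linear isometries. Fix $k$ and write $g=g_k$. For $\chi\in\mathbb C$ and $v\in K_1$, put $\chi*v=(\operatorname{Re}\chi)v+(\operatorname{Im}\chi)U_kv$. Then
$$\langle\chi*v,\chi'*v'\rangle=\operatorname{Re}(\chi\overline{\chi'})\langle v,v'\rangle.$$

For an integer $N\ge3$, let $\vartheta=\pi/N$, $\zeta=e^{\mathrm i\vartheta}\cos\vartheta$ and $\rho=\cos^N\vartheta$, so that $\zeta^N=-\rho$. Set
$$q=\frac g{1+\rho},\qquad p=Y_{k-1}-q,\qquad\mu=\frac{Y_{k-1}+Y_k}2.$$
Then $p=\mu-\sigma g$, where $\sigma=\frac{1-\rho}{2(1+\rho)}\to0$ as $N\to\infty$. We use the identity
$$2\langle gx,w-\mu x\rangle=\|Y_kx-w\|^2-\|Y_{k-1}x-w\|^2.\tag{15}$$
Average it over $w=Y_{k-1}y$ and $w=Y_ky$. The mixed terms cancel by property 1, and property 2 gives $\langle gx,\mu y-\mu x\rangle\le-\frac{\delta_k}4\|x-y\|^2$. Since $g$ has constant norm,
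$$\langle gx,py-px\rangle\le-\frac{\delta_k}4\|x-y\|^2+\frac\sigma2\|gx-gy\|^2.$$
Let $S_k$ be the convex hull of $Z\cup\bigcup_{j\ge k}Y_j(D)$. By (15) and property 3, $\langle gx,w-px\rangle\le-\delta_k/2+\sigma d_k^2$ for $w\in S_k$. As $g$ is Lipschitz, we can fix $N=N_k$ so large that
$$\langle qx,py-px\rangle\le0,\qquad\langle qx,w-px\rangle\le0\qquad(x,y\in D,\ w\in S_k).\tag{16}$$

Define $u_{k,l}=p+\zeta^l*q$ for $0\le l\le N$. Then $u_{k,0}=Y_{k-1}$ and $u_{k,N}=Y_k$. For $1\le l\le N$, the step
$$b_lx:=u_{k,l-1}x-u_{k,l}x=(-\mathrm i\zeta^l\tan\vartheta)*qx$$
has length independent of $x$ and is orthogonal to $\zeta^l*qx$. Since $\operatorname{Re}(-\mathrm i\zeta^l)=\operatorname{Im}\zeta^l\ge0$, the numbers $\operatorname{Re}\zeta^l$ are nonincreasing from $1$ to $-\rho$. Consequently,
$$P_{K_1}u_{k,l}x\in[Y_{k-1}x,Y_kx].\tag{17}$$

For $l\le l'\le N$, we have $\operatorname{Im}(\zeta^l\bar\zeta^{\,l'})\le0$. Hence (16) and property 4 give
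$$\langle b_lx,u_{k,l'}y-u_{k,l}x\rangle=\tan\vartheta\,\Big(\operatorname{Im}(\zeta^l)\langle qx,py-px\rangle+\operatorname{Im}(\zeta^l\bar\zeta^{\,l'})\langle qx,qy\rangle\Big)\le0.$$
If $w\in Z$, or $w=u_{k',l'}y$ with $k'>k$, then $w\perp U_kK_1$, and $P_{K_1}w\in S_k$ by (17). Therefore
$$\langle b_lx,w-u_{k,l}x\rangle=\tan\vartheta\,\operatorname{Im}(\zeta^l)\langle qx,P_{K_1}w-px\rangle\le0.$$

List $Y_0$ and then the mappings $u_{k,l}$, $1\le l\le N_k$, in lexicographic order as $z_0,z_1,\dots$. We have proved (14). Since $\|u_{k,l}x-Y_kx\|\le2d_k$, the sequence tends to $(R,W)$. Property 5 follows from this estimate, (17) and $z_0=Y_0$. □

The last stage assigns rapidly decreasing values to nested convex sets. This device goes back to de Finetti and Fenchel; see [15]. The equal step lengths let us make the algorithms pass exactly through all the vertices of the chain.

**Lemma 7.** *Let $(z_i)$ be a chain for $(R,W)$ in $K$, and let $\varepsilon>0$. For each of the two types there are $K'\supset K$, a mapping $T$ of that type on $K'$, and $e\in K'$ with $\|e\|\le\varepsilon$, such that $T$ realizes $(R,W)$ from $x\mapsto z_0x+e$.*

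*Suppose in addition that, for some $b>0$, all $x,y\in D$ and all $w\in Z\cup\bigcup_{j\ge1}z_j(D)$,*
$$\langle x-z_0x,z_0y-z_0x\rangle\le0,\qquad\langle x-z_0x,w-z_0x\rangle\le-b.\tag{18}$$
*Then we may also require $Tx=z_0x+e$ for all $x\in D$.*

**Proof.** *Step 1: the function.* Take a small $\tau_0>0$, and put $\tau_i=2^{-i}\tau_0$ and $v_ix=(z_ix,\tau_i)\in K\oplus\mathbb R$. Write $v_{i-1}x-v_ix=\ell_in_ix$, where $\|n_ix\|=1$ and $\ell_i>0$ is independent of $x$. By (14),
$$\langle n_ix,v_iy-v_ix\rangle\le0,\qquad\ell_i\langle n_ix,w-v_ix\rangle\le-\frac{\tau_i^2}2\quad\Big(w\in Z\cup\bigcup_{j>i}v_j(D)\Big).\tag{19}$$
Let $M$ be the diameter of $\bigcup_jv_j(D)$. Consider any positive numbers $c_0,c_1,\dots$ with
$$c_i\le\varepsilon_ic_{i-1},\qquad\varepsilon_i:=\min\Big\{\frac12,\ \frac{\tau_i^2}{4\ell_i^2},\ \frac1{1+M/\ell_{i+1}}\Big\}\qquad(i\ge1).\tag{20}$$
Let $f$ be the function whose epigraph is the closed convex hull of
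$$\big(Z\times[0,\infty)\big)\cup\bigcup_{j\ge0}\big(v_j(D)\times[c_j,\infty)\big).\tag{21}$$
It is proper, lower semicontinuous, convex and nonnegative, and it vanishes on $Z$.

It has no other zeros. Suppose that $f(w_0)=0$, and take $v$ with $s=\sup_Z\langle\cdot,v\rangle<\infty$ and any $\delta>0$. For all large $j$, we have $\langle v_jy,v\rangle\le s+\delta$ for every $y\in D$. The remaining finitely many levels are bounded and have $c_j>0$. So, for some $A\ge0$, the inequality $\langle w,v\rangle\le s+\delta+At$ holds for all $(w,t)$ in (21), and hence on $\operatorname{epi}f$. Thus $\langle w_0,v\rangle\le s$, and separation gives $w_0\in Z$.

Put $\lambda_i=(c_{i-1}-c_i)/\ell_i$ and $a_{i,x}(w)=c_i+\lambda_i\langle n_ix,w-v_ix\rangle$. From (19) and (20) we obtain the following bounds.

- On $Z$, and on $v_j(D)$ for $j>i$: $a_{i,x}\le c_i-c_{i-1}\tau_i^2/(4\ell_i^2)\le0$.
- On $v_i(D)$: $a_{i,x}\le c_i$.
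- On $v_{i-1}(D)$: $a_{i,x}\le c_i+\lambda_i\ell_i=c_{i-1}$, because $\|v_{i-1}y-v_iy\|=\ell_i$.
- On $v_j(D)$ for $j\le i-2$: $a_{i,x}\le c_{i-1}(1+M/\ell_i)\le c_{i-2}\le c_j$.

Hence $a_{i,x}\le f$. Equality holds at $v_{i-1}x$ and $v_ix$, and so between them by convexity. Therefore
$$f(w)=a_{i,x}(w)\quad\text{and}\quad\lambda_in_ix\in\partial f(w)\qquad\text{for }w\in[v_{i-1}x,v_ix].\tag{22}$$

*Step 2: proximal type.* Choose positive integers $m_i$ so that $r_i=\ell_i^2/m_i$ satisfies $r_{i+1}\le\varepsilon_ir_i/2$, and put $c_i=\sum_{j>i}r_j$. Then $c_i\le2r_{i+1}\le\varepsilon_ic_{i-1}$, so (20) holds. We can make $c_0$ as small as we wish.

Now $\lambda_i=\ell_i/m_i$. By (22), $T=\operatorname{prox}_f$ sends $w+\lambda_in_ix$ to $w$ for every $w\in[v_{i-1}x,v_ix]$. Thus $T^{m_i}v_{i-1}x=v_ix$. We take $e=(0,\tau_0)$.

*Step 3: CQ type.* Work in $(K\oplus\mathbb R)\oplus\mathbb R$ with $C=\operatorname{epi}f$ and $L(w,t)=t$. Then $T(w,t)=P_C(w,(1-\gamma)t)$ and $F(T)=C\cap\ker L=Z$. For $0<\lambda\le1$, put
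$$r(\lambda)=1-\frac{\gamma\lambda^2}{1+\lambda^2}\in(0,1).$$
Start with any small $c_0\le\ell_1$. Given $c_{i-1}\le\ell_i$, the function
$$c\mapsto\frac{\log(c/c_{i-1})}{\log r\big((c_{i-1}-c)/\ell_i\big)}$$
is positive and continuous on $(0,c_{i-1})$, and it tends to $\infty$ as $c\to0$. So it takes an integer value $m_i$ at some $c_i\le\min\{\varepsilon_ic_{i-1},\ell_{i+1}\}$. This gives (20) and $c_i=r(\lambda_i)^{m_i}c_{i-1}$.

Suppose that $w,w'\in[v_{i-1}x,v_ix]$ have values $f(w)=t$ and $f(w')=t'=r(\lambda_i)t$. Then $w-w'=\lambda_i^{-1}(t-t')n_ix$, and hence
$$(w,(1-\gamma)t)-(w',t')=\frac{\gamma t}{1+\lambda_i^2}\,(\lambda_in_ix,-1).$$
By (22), this vector is an outer normal to $C$ at $(w',t')$. So $T(w,t)=(w',t')$, and $T^{m_i}(v_{i-1}x,c_{i-1})=(v_ix,c_i)$. We take $e=(0,\tau_0,c_0)$.

For both types, the times $m_1+\dots+m_i$ are independent of $x$. Computing the limits in Lemma 4 along these times shows that $T$ realizes $(R,W)$ from $z_0+e$.

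*Step 4: the additional assertion.* Assume (18), and choose $\tau_0^2\le b/2$ and $c_0\le\min\{1,b/2\}$. The function $w\mapsto\langle x-v_0x,w-v_0x\rangle$ is at most $0$ on $v_0(D)$, and at most $-b/2$ on $Z$ and on all later levels. Hence, for every $s\ge1$, the function $c_0+s\langle x-v_0x,\cdot-v_0x\rangle$ is a minorant of $f$. This means that $s(x-v_0x)\in\partial f(v_0x)$.

With $s=1$ we get $\operatorname{prox}_fx=v_0x$. With $s=1/c_0$ we get $P_C(x,0)=(v_0x,c_0)$. □

**Theorem 1.** *Let $Z$ be a nonempty closed convex subset of $H$, let $D\subset H$ be nonempty and bounded, and let $(R,W)$ be admissible on $D\cup Z$. Let $\varepsilon>0$, and choose either the proximal type or the CQ type. Then there are $K\supset H$, a mapping $T$ of that type on $K$ with $F(T)=Z$, and $J:D\to K$ with $\|Jx-x\|\le\varepsilon$, such that for all $x,y\in D$,*
$$T^nJx\rightharpoonup Rx,\qquad\langle T^nJx-Rx,\;T^nJy-Ry\rangle\to\langle Wx,Wy\rangle.$$
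*In particular, for every $x\in D$,*
$$\|R_Tx-Rx\|\le\varepsilon,\qquad\Big|\lim_{n\to\infty}\|T^nx-R_Tx\|-\|Wx\|\Big|\le\varepsilon.$$

**Proof.** We may assume $\varepsilon\le1$. Apply Lemmas 6 and 7 with $\varepsilon/2$, and put $J=z_0+e$. The final estimates follow from (A1) for $(R_T,W_T)$ at the points $x$ and $Jx$. □

With a uniform margin, the first step of the algorithm can carry out the displacement.

**Theorem 2.** *Let $Z\subset H$ be nonempty, closed, convex and bounded, and let $D\subset H$ be nonempty and bounded. Suppose that $R:D\to Z$, $W:D\to G$ and $\kappa\in(0,1)$ satisfy, for all $x,y\in D$ and $z\in Z$,*
$$\begin{gathered}\|Rx-Ry\|^2+\|Wx-Wy\|^2\le(1-\kappa)\|x-y\|^2,\\ \|Rx-z\|^2+\|Wx\|^2\le\|x-z\|^2-\kappa,\qquad\langle Wx,Wy\rangle\ge0.\end{gathered}\tag{23}$$
*Then the conclusion of Theorem 1 holds, for either type, with $Jx=x$.*

**Proof.** Choose $a>0$ with $a\sup_Z\|z\|^2\le\kappa/2$, and put
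$$\psi(v)=\operatorname{dist}(v,Z)^2+a\|v\|^2-\kappa/2.$$
This function is strongly convex and has a Lipschitz gradient. We have $\psi\le0$ on $Z$, and $\psi\ge\kappa/2$ on $D$ by (23).

For small $\delta>0$, let $\Gamma=\operatorname{epi}(\delta\psi)\subset\tilde H:=H\oplus\mathbb R$, so that $Z\subset\Gamma$. For $x\in D$, write $\tilde x=P_\Gamma(x,0)=(v_x,\delta\psi(v_x))$. The normal vector is
$$\nu x:=x-\tilde x=\delta\psi(v_x)\big(\delta\nabla\psi(v_x),-1\big).$$
The mapping $x\mapsto v_x$ is nonexpansive and bounded independently of $\delta$. Thus the supremum norm and the Lipschitz constant of $\nu$ are $O(\delta)$. Fix $\delta$ so small that, for $x,y\in D$ and $z\in Z$,
$$\begin{gathered}\psi(v_x)\ge\kappa/4,\qquad\|v_x-v_y\|\ge\tfrac12\|x-y\|,\\ \|\tilde x-\tilde y\|^2\ge(1-\kappa)\|x-y\|^2,\qquad\|\tilde x-z\|^2\ge\|x-z\|^2-\kappa.\end{gathered}$$
Then $\ell:=\frac12\inf_D\|\nu x\|>0$. By strong convexity, there is $c>0$ with
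$$\langle\nu x,\tilde y-\tilde x\rangle=-\delta^2\psi(v_x)\big[\psi(v_y)-\psi(v_x)-\langle\nabla\psi(v_x),v_y-v_x\rangle\big]\le-c\|x-y\|^2.\tag{24}$$

By (23), the assignment $\tilde x\mapsto(Rx,Wx)$, $z\mapsto(z,0)$ is an admissible pair in $\tilde H$. Apply Lemma 6 to it with a small $\varepsilon$, and index the resulting chain by $x\in D$. Then $z_0x=\tilde x+\varphi x$, where $\varphi$ takes values in $\tilde H^\perp$, has constant norm at most $\varepsilon$, and is $\varepsilon$-Lipschitz.

Put $nx=\nu x/\|\nu x\|$ and $z_{-1}x=z_0x+\ell\,nx$. For $w\in Z\cup\bigcup_{j\ge0}z_j(D)$, property 5 gives $P_{\tilde H}w\in\Gamma$, and so $\langle nx,w-z_0x\rangle\le0$. Hence $z_{-1},z_0,z_1,\dots$ is again a chain.

We verify (18) for this chain. We have $x-z_{-1}x=(\|\nu x\|-\ell)nx-\varphi x$. For $w$ as above,
$$\langle x-z_{-1}x,w-z_{-1}x\rangle\le-\ell^2+\varepsilon M',$$
where $M'$ is independent of $\varepsilon$ by property 5. Moreover, $\langle nx,ny-nx\rangle\le0$ and $\|\nu x\|-\ell\ge\|\nu x\|/2$, so (24) gives
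$$\langle x-z_{-1}x,z_{-1}y-z_{-1}x\rangle\le\tfrac12\langle\nu x,\tilde y-\tilde x\rangle+\tfrac12\|\varphi x-\varphi y\|^2\le\tfrac12(\varepsilon^2-c)\|x-y\|^2.$$
Thus (18) holds for small $\varepsilon$. Lemma 7 provides a mapping $T$ that realizes $(R,W)$ from $x\mapsto Tx$, and therefore from $x\mapsto x$. □

We now record some consequences. The first answers Question 1.

**Corollary 1.** *For a mapping $R:H\to Z$, the following are equivalent.*

1. *$R$ is a nonexpansive retraction onto $Z$.*
2. *For every bounded $D\subset H$ and $\varepsilon>0$, there is an averaged $T$ on some $K\supset H$ with $F(T)=Z$ and $\|R_T-R\|\le\varepsilon$ on $D$.*
3. *Statement 2 holds with $T$ of proximal type.*
4. *Statement 2 holds with $T$ of CQ type.*

**Proof.** Theorem 1 with $W=0$ shows that statement 1 implies statements 3 and 4. Each of these implies statement 2, which implies statement 1 by Lemma 4. □

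If $H$ has enough room, no enlargement is needed on compact sets.

**Corollary 2.** *Let $H$ be separable, and let $Z$ lie in a closed subspace of infinite codimension. For the topology of uniform convergence on compact sets, the closure of*
$$\{R_T:\ T\text{ is of proximal type on }H,\ F(T)=Z\}$$
*is the set of all nonexpansive retractions of $H$ onto $Z$. The same holds for the CQ type.*

**Proof.** One inclusion follows from Lemma 4. For the other, nonexpansiveness shows that it suffices to approximate on a finite set $D$. The closed span $H_0$ of $Z\cup D$ has infinite codimension. Apply Theorem 1 in $H_0$ with $G=\{0\}$. The space $K$ constructed in the proof is separable, and $K\ominus H_0$ is infinite dimensional. Transport $T$ to $H$ by a unitary map that fixes $H_0$. □

The next corollary concerns Question 2.

**Corollary 3.** *Let $Z$ and $D$ be nonempty and bounded with $\operatorname{dist}(D,Z)>0$, let $S\subset D$, and choose either type. Then $S$ is relatively closed in $D$ if and only if there is a mapping $T$ of that type on some $K\supset H$ with $F(T)=Z$ and*
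$$S=\{x\in D:\ T^nx\text{ converges strongly}\}.$$

**Proof.** Such a set is the zero set in $D$ of the continuous mapping $W_T$, so it is relatively closed. Conversely, fix $\bar z\in Z$ and put
$$Rx=(1-t)P_Zx+t\bar z,\qquad Wx=t\min\{1,\operatorname{dist}(x,S)\},$$
where $\operatorname{dist}(x,\emptyset)=\infty$. We have $(1-t)^2+t^2<1$ for $0<t<1$, and $\|P_Zx-z\|^2\le\|x-z\|^2-\operatorname{dist}(D,Z)^2$. Hence (23) holds for small $t>0$ and a suitable $\kappa$. Apply Theorem 2. □

**Corollary 4.** *Let $R$ be a nonexpansive retraction of $\mathbb R^d$ onto $Z$, let $D\subset\mathbb R^d$ be bounded, and let $\varepsilon>0$. There are $n\ge d$ and a convex function $f_0:\mathbb R^n\to\mathbb R$ with $\operatorname{argmin}f_0=Z$ such that, for every $x\in D$, the PPA started at $x$ converges to a point within $4\varepsilon$ of $Rx$.*

**Proof.** Let $D_0$ be a finite $\varepsilon$-net of $D$. Theorem 1 with $W=0$ gives $T=\operatorname{prox}_f$, with $\min f=0$, and an integer $N$ such that $\|T^Nx-Rx\|\le2\varepsilon$ for $x\in D_0$.

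On the span of $\mathbb R^d$ and the points $T^mx$, for $x\in D_0$ and $1\le m\le N$, let $f_0$ be the maximum of $\lambda\operatorname{dist}(\cdot,Z)$ and the functions
$$f(T^mx)+\langle T^{m-1}x-T^mx,\;\cdot-T^mx\rangle.$$
Here $\lambda>0$ is so small that $\lambda\operatorname{dist}(T^mx,Z)\le f(T^mx)$ at these finitely many points. The affine functions are minorants of $f$. Hence $\operatorname{argmin}f_0=Z$, and $f_0$ produces the same first $N$ iterates from $D_0$.

Later steps do not increase the distance to $Rx\in Z$. The error is therefore at most $2\varepsilon$ on $D_0$, and at most $4\varepsilon$ on $D$ by nonexpansiveness. □

## 4. Examples

The first two examples illustrate the theorems. The third shows that the dimension in Corollary 4 must in general grow with the accuracy.

**Example 1.** Let $H=\mathbb R$, $Z=[0,\infty)$ and $Rx=|x|$. By Corollary 4 and Lemma 1(4), there is a smooth convex function on some $\mathbb R^n$, with set of minimizers $Z$, for which gradient descent from each $x\in[-1,0]$ ends within a prescribed distance of $-x$. The nearest minimizer, however, is $0$.

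An enlargement is necessary here. On $\mathbb R$, proximal mappings are nondecreasing, so the limit is always $\max\{x,0\}$.

**Example 2.** Let $\mathbb B$ be the closed unit disc, $Z=\mathbb B\times\{0\}$ and $D=\mathbb B\times\{3\}$. Let $\Sigma\subset\mathbb B$ be a Sierpiński carpet. For $s=(s_1,s_2)\in\mathbb B$, put
$$R(s,3)=0.9\,(s_1,-s_2,0),\qquad W(s,3)=0.4\operatorname{dist}(s,\Sigma).$$
Then (23) holds with $\kappa=0.03$. Theorem 2 gives a split feasibility problem in a larger Hilbert space for which the CQ algorithm sends $D$, in the weak limit, exactly to this reduced mirror image. The convergence is strong precisely when $s\in\Sigma$.

**Example 3.** In $\mathbb R^4=\mathbb R^2\times\mathbb R\times\mathbb R$, let
$$\sigma_1=(1,0),\quad\sigma_2=(0,1),\quad\sigma_3=(\tfrac35,\tfrac45),\qquad u_1=u_2=0,\quad u_3=1,$$
and put $\sigma_{-i}=-\sigma_i$, $u_{-i}=-u_i$. For $a\in\{\pm1,\pm2,\pm3\}$, define
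$$x_a=(\sigma_a,u_a,3),\qquad y_a=(-\sigma_a,u_a-1,0).$$
Let $Z$ be the polyhedron of points $z$ with $\|y_a-z\|\le\|x_a-z\|$ for all $a$.

Each $y_b$ belongs to $Z$, because $\|y_a-y_b\|^2\le8<9\le\|x_a-y_b\|^2$. Also, $\|y_a-y_b\|=\|x_a-x_b\|$. So the mapping that fixes $Z$ and sends $x_a$ to $y_a$ is nonexpansive. Extending it by Lemma 3 and composing with $P_Z$ gives a nonexpansive retraction $R$ onto $Z$ with $Rx_a=y_a$.

**Theorem 3.** *For the data of Example 3 and every $n\ge4$, there is $\varepsilon_n>0$ such that*
$$\max_a\|R_Tx_a-Rx_a\|\ge\varepsilon_n$$
*for every $T$ of proximal type on $\mathbb R^n\supset\mathbb R^4$ with $F(T)=Z$.*

**Proof.** *Step 1: rigidity.* For $z=(z',z_3,z_4)$, the $a$th inequality defining $Z$ reads
$$2\langle\sigma_a,z'\rangle+z_3+3z_4\le4+u_a.$$
Taking $z'=t\sigma_a$ with $t$ large, and adjusting $z_3$, gives a point of $Z$ where only this inequality is active. Thus $Z$ contains a finite set $\Pi_a$ that affinely spans the bisecting hyperplane of $x_a$ and $y_a$ in $\mathbb R^4$.

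For a six-tuple $c=(c_a)$ in $\mathbb R^n$, put
$$\Theta(c)=\tfrac12\big[(c_3-c_{-3})-\tfrac35(c_1-c_{-1})-\tfrac45(c_2-c_{-2})\big].$$
Then $\Theta(x)$ is the third coordinate vector $\mathbf e_3$. We claim that $\Theta(c)=\mathbf e_3$ whenever
$$\|c_a-c_b\|=\|x_a-x_b\|,\qquad\|c_a-z\|=\|x_a-z\|\quad(z\in\Pi_a)\tag{25}$$
for all $a,b$.

The second condition gives $P_{\mathbb R^4}c_a=x_a-t_a(2\sigma_a,1,3)$ for some real $t_a$. By the first, every linear combination of the $c_a$ whose coefficients sum to zero has the same norm as the corresponding combination of the $x_a$. In particular, $c_i+c_{-i}$ is independent of $i$. So $(t_i-t_{-i})\sigma_i$ and $t_i+t_{-i}$ are independent of $i$. As $\sigma_1,\sigma_2,\sigma_3$ are pairwise nonparallel, all the $t_a$ coincide. It follows that $P_{\mathbb R^4}\Theta(c)=\mathbf e_3$. Since $\|\Theta(c)\|=\|\Theta(x)\|=1$, the claim holds.

*Step 2: the orbits.* Suppose the theorem fails for some $n$. Then there is a sequence of mappings $T=\operatorname{prox}_f$ on $\mathbb R^n$, with $F(T)=Z$, along which $R_Tx_a\to y_a$ for all $a$. Below, $o(1)$ refers to this sequence.

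Write $x_{a,m}=T^mx_a$. The values $f(x_{a,m})$ are nonincreasing in $m$. They tend to $\min f$, since $f(x_{a,m})-\min f\le\langle x_{a,m-1}-x_{a,m},x_{a,m}-z\rangle$ for $z\in Z$. The subgradient inequality also gives
$$\langle x_{a,m-1}-x_{a,m},\;w-x_{a,m}\rangle\le0\quad\text{whenever }f(w)\le f(x_{a,m}).\tag{26}$$
Hence the orbits are uniformly bounded and satisfy the hypothesis of Lemma 2. Their total length is at most a constant $A$ independent of $T$.

For $z\in\Pi_a$, the distances $\|x_{a,m}-z\|$ are nonincreasing, and their total decrease is $o(1)$. By (26), each step lowers the squared distance to $z$ by at least its own squared length. So the largest step length $\eta>0$ in the six orbits is $o(1)$.

*Step 3: merging the orbits.* Start with counters $m_a=0$, and write $c_a=x_{a,m_a}$. At each move, choose $a$ for which $f(x_{a,m_a+1})$ is largest, and increase $m_a$ by one.

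If a counter increases only finitely often, its next iterate is a minimizer, because some other counter tends to infinity. We can therefore stop after finitely many moves with $\|c_a-R_Tx_a\|\le2\eta$ for all $a$.

Consider a move of index $a$. Let $c$ be the new tuple and $g$ the old point minus the new one. For $b\ne a$, inequality (26) with $w=x_{b,m_b+1}$ gives
$$\langle g,c_b-c_a\rangle\le\eta\|g\|.$$
The move changes $\|c_a-c_b\|^2$ by $2\langle g,c_b-c_a\rangle-\|g\|^2$. For each pair, the total change over all moves is $o(1)$, since $\|y_a-y_b\|=\|x_a-x_b\|$. The positive parts of the inner products for that pair sum to at most $\eta A$, and so do the terms $\|g\|^2$. Consequently,
$$\sum_{\text{moves}}\ \sum_{b\ne a}|\langle g,c_b-c_a\rangle|=o(1).\tag{27}$$

All intermediate tuples therefore satisfy (25) up to a uniform error $o(1)$. By compactness and Step 1, $\|\Theta(c)-\mathbf e_3\|=o(1)$ uniformly. The coefficients of $\Theta$ sum to zero and have modulus at most one, so
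$$|\langle g,\mathbf e_3\rangle|\le\sum_{b\ne a}|\langle g,c_b-c_a\rangle|+o(1)\|g\|.$$
Sum this over the moves of index $1$. By (27) and the length bound, the total displacement of that point along $\mathbf e_3$ is $o(1)$. But it must tend to $\langle x_1-y_1,\mathbf e_3\rangle=1$, a contradiction. □

## 5. Conclusions

For bounded sets of starting points, and up to an enlargement of the space and an arbitrarily small error, conditions (A1)–(A3) describe all possible weak limits and failures of strong convergence of the proximal point and CQ algorithms. The realization is exact when the solution set is bounded and the data satisfy (23). In this sense, neither a variational structure nor a constraint as simple as one linear equation restricts the limit more than averagedness does. This shows how much is left undetermined when the viscosity term is removed from schemes such as (3).

We have not obtained an exact description on unbounded sets of starting points, or a description in a fixed finite dimension. Theorem 3 shows that, for the proximal point algorithm, the latter requires additional conditions.
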